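# Approximating Korobov Functions on One Qubit with a Fixed Gate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study circuits on a single qubit whose only gates are $H$, $T$ and the signal rotations $W(x_1),\dots,W(x_d)$ of quantum signal processing. Such circuits have no real parameters. For $d\ge2$ and integers $r\ge 2$, we show that the depth needed to approximate the unit ball of the Korobov space $X^{r,p}([0,1]^d)$ to accuracy $\epsilon$ in $L^p$ is $\Theta(\epsilon^{-1/r}\log^{d-1}(1/\epsilon))$ for $2\le p<\infty$, and $\Theta(\epsilon^{-1/r}\log^{d-1+1/(2r)}(1/\epsilon))$ for $p=\infty$. These are the orders of the metric entropy, so one qubit needs only a constant number of gates per bit of information. The main tool is a recursive commutator construction that removes the usual logarithmic cost of compiling small rotations, without ancillas or intermediate measurements.

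## 1. Introduction

A quantum circuit that reads a point $x$ through rotation gates and ends with a measurement defines a function of $x$. Approximation theory asks how large the circuit must be for this function to be close to a given target.

Aftab and Yang [1] studied this problem for Korobov functions, using quantum signal processing (QSP) and a linear combination of unitaries (LCU). They highlight two features of their circuits: the QSP phases are fixed in advance, and the circuits are narrow and deep. Both features have limits. The target is still stored in the real amplitudes of the LCU state preparation, and the width grows as the error decreases.

We ask what happens when both features are taken to the extreme. *How deep must a circuit for a Korobov function be if it has one qubit and no real parameters at all?*

Such a circuit is a string over a finite alphabet, so its worst-case length is at least a constant times the metric entropy of the function class. There are two obstacles to attaining this bound. A single qubit has no room for an LCU register. Moreover, most coefficients of a smooth function correspond to tiny rotations, and compiling them separately costs order $\log(1/\epsilon)$ gates each, although each carries only about one useful bit. We show that the entropy bound is nevertheless attained in every dimension $d\ge2$.

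### 1.1. Summary of Results

Fix integers $d,r\ge2$ and $2\le p\le\infty$, and put
$$\mu=d-1\quad(p<\infty),\qquad \mu=d-1+\frac1{2r}\quad(p=\infty).$$
A *fixed-gate circuit* is a finite product $V(x)$ of the single-qubit gates $H$, $T$ and $W(x_j)=e^{i\arccos(x_j)X}$, $1\le j\le d$. Its depth is the number of factors, and its output is $\langle0|V(x)^\dagger ZV(x)|0\rangle$.

**Result 1.1.** (Informal version of Proposition 3.9) *For every $f$ in the unit ball of $X^{r,p}([0,1]^d)$ there is a fixed-gate circuit of depth*
$$\mathcal O\big(\epsilon^{-1/r}\log^{\mu}(1/\epsilon)\big)$$
*whose output is within $\epsilon$ of $f$ in $L^p([0,1]^d)$. This order is optimal.*

**Remark 1.2.** For $r=2$, fixed $d$ and $p\in\{2,\infty\}$, the bounds of [1] are width $\mathcal O(\log(1/\epsilon))$ and depth $\mathcal O(\epsilon^{-1/2}\log^{3(d-1)/2+1}(1/\epsilon))$. For $2<p<\infty$, the power of $1/\epsilon$ there is $p/(2p-1)$. Result 1.1 improves the depth in all these cases. It also needs no rescaling of the output and no preprocessing to locate $x$ in a grid.

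Additional qubits and real parameters can save very little.

**Result 1.3.** (Informal version of Corollary 3.10) *Circuits of any width, with arbitrary two-qubit gates in addition to the signal gates, need $\Omega(\epsilon^{-1/r}\log^{\mu-1}(1/\epsilon))$ gates for the same task.*

The lower bounds follow by counting from known entropy estimates. Our contribution is the upper bound, which has three parts:

1. We give a recursion that implements a block of small Fourier coefficients, at constant relative accuracy, with $\mathcal O(1)$ gates per coefficient. A Solovay–Kitaev step uses each subcircuit together with its inverse. Ours uses each subcircuit once and replaces all the inverses by one short correction.
2. We make every level of the recursion exactly unbiased, so that errors add in variance at each point. This treats all $p$ together. Randomness serves only to prove existence, and the final circuit is deterministic.
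3. We distribute the accuracy over a hyperbolic cross so that no logarithm is lost.

### 1.2. Related Works

#### 1.2.1. Approximation Theory Literature

Sparse grids were used for neural network approximation of Korobov functions in [2]. The entropy of mixed smoothness classes is surveyed in [3, 4]. The uniform norm case in dimension $d\ge3$ was recently settled by Bilyk, Neumayer and Ullrich [5]; see also [6]. Our allocation of accuracy among hyperbolic layers follows the usual proofs of the upper entropy bounds [3].

#### 1.2.2. Quantum Computing Literature

Explicit rates for multi-qubit circuits with real parameters appear in [1, 7, 8]. A single qubit with real parameters is universal [9], even with fixed signal frequencies [10]. Liu and Pira [11] bound the cost of replacing tunable frequencies by fixed ones. Single-qubit multivariable QSP was introduced in [12]. The recent query-optimal construction for general multivariate polynomials [13] uses auxiliary registers and real angles.

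Rossi [14] proves a Solovay–Kitaev theorem for QSP with one signal and a finite instruction set. This is the closest formulation to ours that we know, but it does not give entropy-optimal lengths. Zhang, Tan, Kothari, Gosset and Gidney [15] compile arbitrary circuits with constant overhead by using ancillas, intermediate measurements and adaptivity. Bothe et al. [16] reduce the cost of small rotations by averaging over circuits. None of these resources is available to a single unitary circuit on one qubit.

Several of our ingredients are known. Small rotations applied along a path in frequency space sum to a Fourier series at first order, as in magnetic resonance pulse design [17]. Commutators are the basis of the Solovay–Kitaev algorithm [18]. Cancelling synthesis errors by mixing is due to Campbell [19] and Hastings [20], and Lemma 3.2 also samples terms in the manner of [21]. To our knowledge, the recursion in Proposition 3.3 and the resulting sharp rates are new.

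### 1.3. Organization

Section 2 fixes notation and states the results that we quote. Section 3 constructs circuits for blocks of frequencies and then assembles them. Section 4 lists open problems.

## 2. Preliminaries

### 2.1. Notation

The letters $C,c$ denote positive constants that depend only on $d,r,p$ and may change from line to line. The same holds for constants implied by $\mathcal O,\Omega,\Theta$. For a matrix, $|A|$ is the operator norm. For $k\in\mathbb Z^d$ and odd $m$, put
$$|k|=\max_j|k_j|,\qquad \langle k\rangle=\prod_j\max(1,|k_j|),\qquad Q_m=\{k:|k|<m/2\}.$$
The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure. All random objects take finitely many values, and a bound without an expectation holds for every outcome.

### 2.2. Function Theory

#### 2.2.1. Trigonometric Polynomials

The *spectrum* of a function on $\mathbb T^d$ is the support of its Fourier coefficients. For a matrix-valued trigonometric polynomial, let
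$$\|A\|_{(m)}=\sum_k|\hat A(k)|\,e^{|k|/m}.$$
This norm is submultiplicative, invariant under adjoints, and nonincreasing in $m$. It dominates the supremum norm. In either norm,
$$\Big\|\prod_i(I+A_i)-I-\sum_iA_i\Big\|\le s^2e^s,\qquad s=\sum_i\|A_i\|.\tag{1}$$

#### 2.2.2. Function Spaces

On the cube or the torus, $W^{r,p}_{\rm mix}$ is the space of real functions with finite norm
$$\|f\|_{r,p}=\max_{0\le\beta_1,\dots,\beta_d\le r}\|\partial^\beta f\|_{p}.$$
The Korobov space $X^{r,p}([0,1]^d)$ is the subspace of functions that vanish on the boundary of the cube. We write $\mathcal K$ for its unit ball, and $\mathbf W^r_q$ for the unit ball of $W^{r,q}_{\rm mix}(\mathbb T^d)$.

**Proposition 2.1.** (See [4]) *Let $g\in\mathbf W^r_p$. Then $\sum_k\langle k\rangle^{2r}|\hat g(k)|^2\le C$. For each $n\ge1$ there is a real trigonometric polynomial $g_*$ with spectrum in $\{\langle k\rangle\le2^n\}$ such that $|\hat g_*|\le|\hat g|$ and $\|g-g_*\|_p\le C2^{-rn}n^{d-1}$.*

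The first claim follows from Parseval's identity, and it implies $\sum_k\langle k\rangle|\hat g(k)|\le C$. For the second, take a smooth tensor-product dyadic decomposition $g=\sum_s g_s$, for which $\|g_s\|_p\le C2^{-r\|s\|_1}$, and keep the terms with $\|s\|_1\le n$.

Let $e_k(\mathcal A,L^p)$ be the infimum of the radii for which $2^k$ balls in $L^p$ cover $\mathcal A$.

**Proposition 2.2.**

1. ([3, (1.2)]) *For $p<\infty$, $e_k(\mathbf W^r_p,L^p)=\Theta(k^{-r}\log^{r(d-1)}k)$.*
2. (Belinskii; see [3, (1.6)]) *For $q>1$, $e_k(\mathbf W^r_q,L^\infty)=\mathcal O(k^{-r}\log^{r(d-1)+1/2}k)$.*
3. ([3, (1.3)] for $d=2$, and [5] for $d\ge3$) *The order in part 2 is sharp for $q=2$.*

Proposition 2.2 is used only for the lower bounds.

### 2.3. Quantum Computing

Let $X,Y,Z$ be the Pauli matrices, $H$ the Hadamard gate, and $T=\operatorname{diag}(1,e^{i\pi/4})$. With $t_j=2\arccos x_j$ we have
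$$D_j:=HW(x_j)H=e^{it_jZ/2},\qquad D_j^{-1}=XD_jX.$$
Our *letters* are $iH$, $e^{-i\pi/8}T$, the $D_j$, and their inverses. Each lies in $SU(2)$ and, up to a global phase, is a fixed-gate circuit of bounded depth.

A *word* $u$ is a product of letters in which $D_j$ and $D_j^{-1}$ occur equally often for each $j$. It defines an $SU(2)$-valued trigonometric polynomial of $t\in\mathbb T^d$. Its number of letters is $\ell(u)$. A *constant word* contains no $D_j^{\pm1}$.

Write $D^k=\prod_jD_j^{k_j}$. For constant matrices $U_i$,
$$\prod_{i=1}^SD^{k_i}U_iD^{-k_i}=D^{k_1}U_1D^{k_2-k_1}U_2\cdots U_SD^{-k_S},\tag{2}$$
and the same holds for words $U_i$. Thus the conjugations together cost only the length of a closed lattice walk through $0,k_1,\dots,k_S$. For a constant matrix $A$ we have $\|D^kAD^{-k}\|_{(m)}\le3e^{|k|/m}|A|$.

On the space $\mathfrak{su}(2)$ of traceless skew-Hermitian matrices, $|\cdot|$ is a Euclidean norm. For $u\in SU(2)$ put $v(u)=(u-u^\dagger)/2\in\mathfrak{su}(2)$. Then
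$$u-I-v(u)=-\tfrac12(u-I)^\dagger(u-I).\tag{3}$$
For a complex number or function $F$, put
$$J(F)=\begin{pmatrix}0&F\\-\overline F&0\end{pmatrix}.$$
Direct computation gives
$$D^kJ(F)D^{-k}=J(e^{ik\cdot t}F),\qquad[\tfrac i2Z,J(F)]=J(iF),\qquad|[\tfrac i2Z,A]|\le|A|.\tag{4}$$

An $\mathfrak{su}(2)$-valued trigonometric polynomial satisfies $\xi=J(\xi_{12})+HJ(\xi_{11})H$. Splitting the Fourier coefficients into real and imaginary parts, we obtain
$$\xi=\sum_\nu G_\nu D^{k_\nu}J(c_\nu)D^{-k_\nu}G_\nu^{-1},\qquad\sum_\nu|c_\nu|e^{|k_\nu|/m}\le4\|\xi\|_{(m)}.\tag{5}$$
Here $G_\nu\in\{I,iH\}$, each $c_\nu\neq0$ is real or purely imaginary, and each frequency of $\xi$ occurs at most four times.

For a random $\mathfrak{su}(2)$-valued function we write
$$\operatorname{sd}(\Xi)=\sup_t\big(\mathbb E|\Xi(t)-\mathbb E\Xi(t)|^2\big)^{1/2}.$$

### 2.4. Quantum Algorithms

#### 2.4.1. Gate Synthesis

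The next statement follows from the spectral gap theorem for algebraic gates [22] together with [23].

**Proposition 2.3.** *For $0<\eta\le1/2$, every element of $SU(2)$ is within $\eta$ of a constant word of length at most $C\log(1/\eta)$.*

#### 2.4.2. Product Formulas

**Proposition 2.4.** (Suzuki formulas; see [24]) *For each even $j\ge2$ there is a constant $C_j$ with the following property. Let $A_1,\dots,A_S$ be skew-Hermitian with $\sum_i|A_i|\le\lambda$, and let $\nu\ge\lambda$ be a positive integer. Then $\exp(\sum_iA_i)$ is within $C_j\lambda^{j+1}\nu^{-j}$ of a product of at most $C_j\nu$ factors, each of the form $e^{sA_1}\cdots e^{sA_S}$ or $e^{sA_S}\cdots e^{sA_1}$ with $s\in\mathbb R$.*

## 3. Main Results

Section 3.1 implements one cube of frequencies at constant cost per coefficient. Section 3.2 tiles a hyperbolic cross by such cubes.

### 3.1. Implementing Trigonometric Polynomials

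We begin with a direct method, which pays a logarithm for each coefficient.

**Lemma 3.1.** *Let $m,R\ge1$ and $0<\tau\le1/2$. Let $\xi$ be $\mathfrak{su}(2)$-valued, with $\|\xi\|_{(m)}\le\tau$ and with spectrum in a set of $S\ge1$ points of $\{|k|\le R\}$. There is a word $w$ with $\|w-I-\xi\|_{(m)}\le C\tau^2$ and*
$$\ell(w)\le C\big(RS^{1-1/d}+S\log(S/\tau)+SR/m\big).$$

*Proof.* Decompose $\xi$ as in (5). Choose a constant word $U_\nu$ within $\tau^2e^{-|k_\nu|/m}/S$ of $e^{J(c_\nu)}$. Then $G_\nu D^{k_\nu}U_\nu D^{-k_\nu}G_\nu^{-1}$ equals $I$ plus the $\nu$-th term of (5), up to an error of norm at most $C(|c_\nu|^2e^{|k_\nu|/m}+\tau^2/S)$. These errors sum to at most $C\tau^2$. By (1), the product of these words in any order satisfies the error bound. Proposition 2.3 accounts for the last two terms of the length bound.

To choose the order, put $h=\lceil RS^{-1/d}\rceil$. Since $S\le(3R)^d$, we have $h\le CRS^{-1/d}$. The grid $h\mathbb Z^d\cap[-R,R]^d$ has $\mathcal O(S)$ points, and each frequency is within $dh$ lattice steps of it. Hence some tree of length $\mathcal O(Sh)$ contains $0$ and all the frequencies. Walk around this tree once for the terms with $G_\nu=I$ and once for those with $G_\nu=iH$, and apply (2). ∎

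For $\xi=0$ we use the empty word. Since $d\ge2$, we also have $RS^{1-1/d}\le C(R^dS)^{1/2}$.

The next lemma removes a small bias exactly.

**Lemma 3.2.** *Let $m\ge2$, $0<\tau\le1/16$ and $0<\rho\le1$. Let $w$ be a random word and $\Xi$ a random $\mathfrak{su}(2)$-valued trigonometric polynomial, with*
$$\|\Xi\|_{(m/2)}\le\tau,\qquad\|w-I-\Xi\|_{(m/2)}\le\rho\tau.$$
*There is a random word $u$ with $\mathbb Ev(u)=\mathbb E\Xi$, $\|u-I\|_{(m)}\le C\tau$, and*
$$\operatorname{sd}(v(u))\le\operatorname{sd}(\Xi)+C\sqrt\rho\,\tau,\qquad\mathbb E\ell(u)\le\mathbb E\ell(w)+C\rho\big(m+\log(1/\tau)\big).$$

*Proof.* Taking skew-Hermitian parts gives $\|v(w)-\Xi\|_{(m/2)}\le\rho\tau$. Therefore
$$\zeta=\mathbb E\Xi+\frac{1-\rho}{\rho}\,\mathbb E(\Xi-v(w))$$
satisfies $\|\zeta\|_{(m/2)}\le2\tau$. We construct a random word $z$ with $\mathbb Ev(z)=\zeta$.

Decompose $\zeta$ as in (5), so that $\sum_\nu|c_\nu|e^{2|k_\nu|/m}\le8\tau$. Put $\alpha_\nu=8\tau e^{-|k_\nu|/m}\le1/2$. Choose a constant word within $\alpha_\nu/2$ of $\exp J(2\alpha_\nu c_\nu/|c_\nu|)$. The matrix $J(c_\nu)$ is a real multiple of $iP$ for some $P\in\{X,Y\}$. Conjugate the chosen word by $iP$ with probability $1/2$, and call the result $U_\nu$. The other two Pauli components cancel in expectation, so
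$$\mathbb Ev(U_\nu)=J(\alpha_\nu'c_\nu/|c_\nu|),\qquad\alpha'_\nu\ge\sin(2\alpha_\nu)-\alpha_\nu/2\ge\alpha_\nu.$$

The numbers $\pi_\nu=|c_\nu|/\alpha_\nu'$ satisfy $\sum_\nu\pi_\nu e^{|k_\nu|/m}\le1$. Let $z=G_\nu D^{k_\nu}U_\nu D^{-k_\nu}G_\nu^{-1}$ with probability $\pi_\nu$, and let $z$ be empty with the remaining probability. Then $\mathbb Ev(z)=\zeta$, $\|z-I\|_{(m)}\le C\tau$, and
$$\mathbb E\ell(z)\le C\sum_\nu\pi_\nu\big(|k_\nu|+\log(1/\tau)\big)\le C\big(m+\log(1/\tau)\big).$$

Finally, let $u=z$ with probability $\rho$, and $u=w$ otherwise. The definition of $\zeta$ gives $\mathbb Ev(u)=\mathbb E\Xi$. At each $t$,
$$\mathbb E|v(u)-\mathbb E\Xi|^2\le(\operatorname{sd}(\Xi)+\rho\tau)^2+C\rho\tau^2.$$
The remaining claims follow from the bounds on $w$ and $z$. ∎

We now give the central construction. From here on,
$$a=d+2r,\qquad\theta_m=m^{-24a}.$$
In the next statement, $y$ bounds the typical size of a coefficient, measured in units of the permitted error.

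**Proposition 3.3.** *There is a constant $m_0$ such that the following holds for every power of three $m\ge m_0$. Let $m^{-a}\le y\le m^a$, and let $F$ be a complex trigonometric polynomial with spectrum in $Q_m$ and $\|F\|_2\le ym^{d/2}$. There is a random word $u$ such that*

1. $\mathbb Ev(u)=\theta_mJ(F)$,
2. $\|u-I\|_{(m)}\le\theta_mm^{3a}$,
3. $\operatorname{sd}(v(u))\le s_m\theta_mm^{d/2}$,
4. $\mathbb E\ell(u)\le c_mm^d\log(1+y)$,

*where $s_m$ and $c_m$ are bounded independently of $m$, $y$ and $F$.*

*Proof.* We use induction on the scale, which we denote by $M$. In this proof the constants $C$ do not depend on $m_0$, $s_m$ or $c_m$. All smallness conditions hold once $m_0$ is large enough.

**Case 1: $M<m_0^2$ or $y\notin[M^{-1/6},M^{1/6}]$.**

Put $q=\min(1,y^2)$. Keep each coefficient of $F$ independently with probability $q$, and divide the kept coefficients by $q$. Call the result $\tilde F$, and put $\Xi=\theta_MJ(\tilde F)$. Then
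$$\mathbb E\Xi=\theta_MJ(F),\qquad\operatorname{sd}(\Xi)^2\le\theta_M^2\|F\|_2^2\,\frac{1-q}{q}\le\theta_M^2M^d.$$
Since $\sum_k|\hat F(k)|\le yM^d$ and $y/q\le M^a$, we have $\|\Xi\|_{(M/2)}\le\tau:=\theta_MM^{2a}$.

Apply Lemma 3.1 to each outcome of $\Xi$, and then Lemma 3.2 with $\rho=C\tau$. This gives properties 1 and 2. It also gives property 3 with constant $2$, because $C\tau^{3/2}\le\theta_M$.

The expected size of the spectrum of $\Xi$ is at most $2qM^d$. By Jensen's inequality,
$$\mathbb E\ell(u)\le CM^d(\sqrt q+q\log M)+CM^{-a}.$$
This is $\mathcal O(M^dy)$ when $y<M^{-1/6}$, and $\mathcal O(M^d\log y)$ when $y>M^{1/6}$. When $M<m_0^2$, it is at most $C(\log m_0)M^d\min(1,y)$. So property 4 holds with constant $C\log m_0$.

**Case 2: $M\ge m_0^2$ and $M^{-1/6}\le y\le M^{1/6}$.**

Write $M=3^j$, and put $K=3^{\lfloor j/3\rfloor}$ and $m=M/K$. Then $K^2\le m\le9K^2$, $K\ge M^{1/3}/3$, and $m\ge m_0$. Set
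$$\delta=K^{-24a},\qquad\lambda=K^d\theta_mm^{3a}\le K^{-41a}.$$
Note that $\theta_M=\delta\theta_m$.

*Step 1: splitting.* For $b\in Q_K$ let
$$\psi_b(t)=\cos(mb\cdot t)+\sin(mb\cdot t).$$
These real functions form an orthonormal basis of the polynomials with spectrum in $mQ_K$. Pairing $b$ with $-b$ shows that $\sum_b\psi_b^2=K^d$. Every point of $Q_M$ is uniquely the sum of a point of $mQ_K$ and a point of $Q_m$. Hence
$$F=i\sum_{b\in Q_K}\psi_bF_b,\qquad\sum_b\|F_b\|_2^2=\|F\|_2^2,$$
where each $F_b$ has spectrum in $Q_m$.

Put $y_b=\max(m^{-d/2}\|F_b\|_2,\,m^{-a})$. Then $y_b\le M^{1/6}K^{d/2}\le m^a$. The induction hypothesis gives random words $u_b$ for the pairs $(F_b,y_b)$, which we take independent. They satisfy $\sum_b\|u_b-I\|_{(m)}\le\lambda$.

*Step 2: modulation.* Let $\kappa_b=\frac i2\delta\psi_bZ$, so that $\|\kappa_b\|_{(M/2)}\le2\delta$. This function has at most two frequencies. Lemma 3.1 gives a word $z_b$ with
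$$\|z_b-I-\kappa_b\|_{(M/2)}\le C\delta^2,\qquad\ell(z_b)\le CM.$$
Since $z_b^{-1}=z_b^\dagger$, in the norm $\|\cdot\|_{(M/2)}$ we have
$$z_bu_bz_b^{-1}=I+(u_b-I)+[\kappa_b,u_b-I]+\mathcal O(\delta^2\|u_b-I\|_{(m)}).$$
Define
$$\Sigma=\sum_bv(u_b),\qquad\Xi=\sum_b[\kappa_b,v(u_b)].$$
By (1) and (3),
$$\Big\|\prod_bz_bu_bz_b^{-1}-I-\Sigma-\Xi\Big\|_{(M/2)}\le C(\lambda^2+\delta^2\lambda).\tag{6}$$
The term $\Xi$ is the one we want. By (4), $\mathbb E\Xi=\theta_MJ(F)$. By independence and (4),
$$\operatorname{sd}(\Xi)^2\le\sup_t\,\delta^2\sum_b\psi_b(t)^2\,s_m^2\theta_m^2m^d=s_m^2\theta_M^2M^d.\tag{7}$$

*Step 3: cancelling $\Sigma$.* The unwanted term $\Sigma$ may be much larger than $\Xi$. However, its summands are concentrated on the same small set of frequencies, so one short word cancels them all.

Let $\Sigma'$ be the part of $\Sigma$ with frequencies $|k|\le R:=4m\log(1/\delta)$. Since $\|\Sigma\|_{(m)}\le\lambda$ and $K\ge4$,
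$$\|\Sigma-\Sigma'\|_{(M/2)}\le\lambda e^{-R/(2m)}=\lambda\delta^2.$$
For each outcome, Lemma 3.1 with $\tau=\lambda$ gives a word $z_*$ such that
$$\|z_*-I+\Sigma'\|_{(M/2)}\le C\lambda^2,\qquad\ell(z_*)\le Cm^d(\log K)^{d+1}.$$
Put $w=\big(\prod_bz_bu_bz_b^{-1}\big)z_*$. By (6),
$$\|w-I-\Xi\|_{(M/2)}\le C(\lambda^2+\delta^2\lambda),\qquad\|\Xi\|_{(M/2)}\le4\delta\lambda.$$

*Step 4: removing the bias.* Let $u$ be given by Lemma 3.2 at scale $M$, with
$$\tau=4\delta\lambda=4\theta_MK^dm^{3a}\le C\theta_MK^{7a},\qquad\rho=CK^{-17a}.$$
Property 1 follows. Property 2 holds because $CK^d\le K^{3a}$. Moreover, $C\sqrt\rho\,\tau\le C\theta_MK^{-3a/2}\le\theta_M$. With (7), this gives property 3 with constant $s_m+1/M$.

*Step 5: length.* The average of $m^{-d/2}\|F_b\|_2$ over $b$ is at most $y$. By concavity of the logarithm,
$$\sum_b\mathbb E\ell(u_b)\le c_mM^d\big(\log(1+y)+m^{-a}\big).$$
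The words $z_b^{\pm1}$, the word $z_*$ and Step 4 add at most
$$CK^dM+Cm^d(\log K)^{d+1}+CM\le CM^d/K.\tag{8}$$
Here we used $d\ge2$ and $m\ge K^2$. Since $y\ge M^{-1/6}$, we have $m^{-a}\le1/K\le CM^{-1/6}\log(1+y)$.

Combining the two cases, we may take
$$s_M=\max\{2,\ s_m+1/M\},\qquad c_M=\max\{C\log m_0,\ (1+CM^{-1/6})c_m+CM^{-1/6}\}.$$
The scales met in the recursion are distinct powers of three. Since $\sum_j3^{-j/6}<\infty$, both sequences are bounded. ∎

**Remark 3.4.** Using the commutators $z_bu_bz_b^{-1}u_b^{-1}$ would make Step 3 unnecessary, but it would double the cost at every level. We can afford such a commutator once, and we use it now to reach arbitrarily small amplitudes.

**Corollary 3.5.** *Let $m$ be a sufficiently large power of three, $0<\sigma\le\theta_m^2$, and $m^{-a}\le y\le m^a$. Let $F$ have spectrum in $Q_m$, with $\|F\|_2\le\sigma ym^{d/2}$. There is a random word $u$ with*
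$$\mathbb Ev(u)=J(F),\qquad\sup_t|u-I|\le C\sigma m^{3a},\qquad\operatorname{sd}(v(u))\le C\sigma m^{d/2},$$
$$\mathbb E\ell(u)\le C\big(m^d\log(1+y)+m+\log(1/\sigma)\big).$$

*Proof.* Let $u_0$ be the word of Proposition 3.3 for $-iF/\sigma$. Put $\delta=\sigma/\theta_m$, $\lambda=m^{-21a}\ge\delta$, and $\kappa=\frac i2\delta Z$. Choose a constant word $z$ within $\delta^2$ of $e^\kappa$. Put $w=zu_0z^{-1}u_0^{-1}$ and $\Xi=[\kappa,v(u_0)]$.

We have $w-I=(zu_0z^{-1}-u_0)u_0^{-1}$ and $\|u_0-I\|_{(m)}\le\lambda$. The expansion in Step 2 therefore gives
$$\|\Xi\|_{(m)}\le\delta\lambda=\sigma m^{3a},\qquad\|w-I-\Xi\|_{(m)}\le C\delta\lambda^2.$$
Also $\mathbb E\Xi=J(F)$ and $\operatorname{sd}(\Xi)\le C\sigma m^{d/2}$. Apply Lemma 3.2 at scale $2m$, with $\tau=\delta\lambda$ and $\rho=C\lambda$, and note that $\sqrt\rho\,\tau\le C\sigma$. ∎

### 3.2. Approximating Korobov Functions

#### 3.2.1. Tiling the Hyperbolic Cross

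Let $n$ be large, and let $m$ be the power of three with $n\le m<3n$. The cubes $mb+Q_m$, $b\in\mathbb Z^d$, partition $\mathbb Z^d$. Let $\mathcal T_l$ be the set of $b$ whose cube meets $\{\langle k\rangle\le2^l\}$.

**Lemma 3.6.** *For $n/2\le l\le2n$, the set $\mathcal T_l$ is symmetric and connected, contains $0$, and has at most $C2^l/n$ elements.*

*Proof.* The minimum of $\langle k\rangle$ over the cube of $b$ is
$$\prod_j\max\Big(1,\ m|b_j|-\frac{m-1}2\Big).$$
This is a nondecreasing function of each $|b_j|$, which gives the first three claims.

If $b\in\mathcal T_l$ has exactly $j\ge1$ nonzero coordinates, their absolute values have product at most $s=2^l(2/m)^j$. For $s\ge1$, at most $s(1+\log s)^{j-1}$ tuples of $j$ positive integers have product at most $s$. So there are at most $C2^ln^{j-1}m^{-j}\le C2^l/n$ such $b$. ∎

#### 3.2.2. From the Korobov Space to the Torus

**Lemma 3.7.** *For every $f\in\mathcal K$ there is $g\in W^{r,p}_{\rm mix}(\mathbb T^d)$ with $\|g\|_{r,p}\le C$ and*
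$$-\sin 2g(t)=f\big(\cos(t_1/2),\dots,\cos(t_d/2)\big),\qquad t\in[0,\pi]^d.$$

*Proof.* A point $x$ divides the cube into $2^d$ boxes. By the boundary condition, the integral of $\partial_1\cdots\partial_df$ over each box is $\pm f(x)$. Hence $\|f\|_\infty\le2^{-d}$.

We claim that $h=-\frac12\arcsin f$ satisfies $\|h\|_{r,p}\le C$. By the chain rule, each derivative $\partial^\beta h$ is a sum of bounded functions times products $\prod_i\partial^{\beta^{(i)}}f$ with $\sum_i\beta^{(i)}=\beta$. The sets $A_i=\{j:\beta^{(i)}_j=r\}$ are disjoint. Apply the one-dimensional Sobolev embedding in every variable outside $A_i$. This bounds $|\partial^{\beta^{(i)}}f|$ by a function of the variables in $A_i$ whose $L^p$ norm is at most $C$. Fubini's theorem proves the claim.

In one variable, the substitution $x=\cos(t/2)$ is bounded from $W^{r,p}(0,1)$ to $W^{r,p}(0,\pi)$. Indeed, the derivatives of order less than $r$ are bounded. The $r$-th derivative is multiplied by a constant times $\sin^r(t/2)$, which absorbs the Jacobian $|dt/dx|=2/\sin(t/2)$.

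Compose this substitution with a bounded linear extension from $W^{r,p}(0,\pi)$ to $W^{r,p}(\mathbb T)$. The resulting operator commutes with derivatives in the other variables. Applying it to $h$ in each variable in turn gives $g$. ∎

#### 3.2.3. Approximation Rates

**Proposition 3.8.** *Let $g\in W^{r,p}_{\rm mix}(\mathbb T^d)$ with $\|g\|_{r,p}\le C$. For every sufficiently large $n$ there is a word $u$ with $\ell(u)\le C2^nn^{d-1}$ and*
$$\big\|\,|u-e^{J(g)}|\,\big\|_{p}\le\begin{cases}C2^{-rn},&p<\infty,\\ C2^{-rn}\sqrt n,&p=\infty.\end{cases}$$

*Proof.* Put $n_0=\lceil3n/4\rceil$ and $n_1=n+\lceil(d-1)\log_2n\rceil$. Proposition 2.1 at level $n_1$ gives $g_*$ with $\|g-g_*\|_p\le C2^{-rn}$. Write
$$g_*=\sum_{b\in\mathcal T_{n_1}}e^{imb\cdot t}F_b=g_{\rm lo}+g_{\rm hi},$$
where each $F_b$ has spectrum in $Q_m$, and $g_{\rm lo}$ collects the terms with $b\in\mathcal T_{n_0}$. Both parts are real, by the symmetry in Lemma 3.6. Hence $e^{J(g_*)}=e^{J(g_{\rm lo})}e^{J(g_{\rm hi})}$, and it suffices to approximate each factor.

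*Step 1: low frequencies.* The cubes indexed by $\mathcal T_{n_0}$ form a connected set of $\mathcal O(2^{3n/4}n^{d-1})$ lattice points. Order these points along a walk around a spanning tree.

Apply Proposition 2.4 pointwise to the terms $J(\hat g_{\rm lo}(k)e^{ik\cdot t})$, whose norms sum to at most $C$. Take $j=8r$ and $\nu=\lceil2^{n/8}\rceil$. The error is $\mathcal O(2^{-rn})$. The formula has $\mathcal O(2^{7n/8}n^{d-1})$ exponentials, each of the form $D^kUD^{-k}$ with $U$ constant. Synthesize each $U$ to accuracy $2^{-(r+1)n}$ and use (2). We obtain a word with
$$\ell(u_{\rm lo})\le C2^{7n/8}n^d\le C2^n,\qquad\sup_t|u_{\rm lo}-e^{J(g_{\rm lo})}|\le C2^{-rn}.$$

*Step 2: the remaining cubes.* For $n_0<l\le n_1$, define
$$\mathcal L_l=\mathcal T_l\setminus\mathcal T_{l-1},\qquad N_l=2^ln^{d-1},\qquad\sigma_l^2=\frac{2^{-2rn-|l-n|}}{N_l}.$$
Lemma 3.6 and Proposition 2.1 give
$$m^d\,\#\mathcal L_l\le CN_l,\qquad\sum_{b\in\mathcal L_l}\|F_b\|_2^2\le C2^{-2rl}.\tag{9}$$
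For large $n$ we have $2^{-Cn}\le\sigma_l\le\theta_m^2$. For $b\in\mathcal L_l$, put $y_b=\|F_b\|_2/(\sigma_lm^{d/2})$ and choose independent words $u_b$ as follows.

- If $y_b\le m^a$, use Corollary 3.5 with $\sigma=\sigma_l$ and $y=\max(y_b,m^{-a})$. Put $E_b=v(u_b)-J(F_b)$.
- If $y_b>m^a$, use Lemma 3.1 with $\xi=J(F_b)$ and $\tau=4m^{d/2}\|F_b\|_2\in[\sigma_l,1/2]$. The length is at most $Cm^dn\le Cm^dy_b^{1/a}$. Put $E_b=0$.

In both cases,
$$\mathbb E\ell(u_b)\le C\big(m^d\min(y_b,y_b^{1/a})+n\big).$$
Let $u_{\rm hi}=\prod_bD^{mb}u_bD^{-mb}$, ordered along a walk around a spanning tree of $\mathcal T_{n_1}$.

*Step 3: length.* For $\gamma\in\{1/a,1\}$, Hölder's inequality and (9) give
$$\sum_{b\in\mathcal L_l}m^dy_b^\gamma\le CN_l\,2^{\gamma(r(n-l)+|n-l|/2)}.$$
Take $\gamma=1/a$ when $l\le n$, and $\gamma=1$ when $l>n$. Since $a\ge2r+1$ and $r\ge2$, the right side is at most $CN_n2^{-|l-n|/2}$ in both cases.

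By (2), the conjugations cost at most $2m\,\#\mathcal T_{n_1}$ letters. Lemma 3.6 gives $n\,\#\mathcal T_{n_1}\le C2^{n_1}\le CN_n$. Therefore
$$\mathbb E\ell(u_{\rm hi})\le C2^nn^{d-1}.\tag{10}$$

*Step 4: linearization.* For $b\in\mathcal L_l$ put $\eta_b=\sigma_lm^{3a}+m^{d/2}\|F_b\|_2$. Uniformly in $t$,
$$|u_b-I|\le C\eta_b,\qquad|u_b-I-J(F_b)-E_b|\le C\eta_b^2.$$
By (9), $\sum_{b\in\mathcal L_l}\eta_b\le n^C2^{l/2}(2^{-rn}+2^{-rl})$. Hence
$$\eta:=\sum_b\eta_b\le n^C2^{-\frac34(r-\frac12)n}.$$
Since $\frac32(r-\frac12)\ge r+\frac14$, we have $\eta^2\le2^{-rn}$ for large $n$. Also $|g_{\rm hi}|\le\eta$. By (1) and (4),
$$\sup_t\big|u_{\rm hi}-e^{J(g_{\rm hi})}-\mathcal E\big|\le C2^{-rn},\qquad\mathcal E:=\sum_bD^{mb}E_bD^{-mb}.\tag{11}$$

*Step 5: choosing an outcome.* Fix $t$. The summands of $\mathcal E(t)$ are independent and have mean zero. Each is bounded by $C\sigma_lm^{3a}\le2^{-rn}/n$. Their variances sum to at most $C\sum_lN_l\sigma_l^2\le C2^{-2rn}$. Bernstein's inequality, applied to the three real coordinates, gives
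$$\mathbb P\big(|\mathcal E(t)|>s2^{-rn}\big)\le6\exp\big(-c\min(s^2,sn)\big),\qquad s>0.\tag{12}$$

For $p<\infty$, integrating (12) gives $\mathbb E\|\mathcal E\|_p^p\le C2^{-rnp}$. By Markov's inequality, (10) and (11), some outcome satisfies both the length bound and the error bound.

For $p=\infty$, take a grid in $\mathbb T^d$ with mesh at most $2^{-(r+2)n}$ and at most $2^{Cn}$ points. By (12) and a union bound, with probability at least $3/4$ we have $|\mathcal E|\le C2^{-rn}\sqrt n$ on the grid. By (10), with probability at least $3/4$ we have $\ell(u_{\rm hi})\le C2^nn^{d-1}$. Fix an outcome with both properties.

The Lipschitz constant of $u_{\rm hi}$ is at most its length. The Lipschitz constant of $e^{J(g_{\rm hi})}$ is at most $C\sum_k\langle k\rangle|\hat g(k)|\le C$. So the bound on $|u_{\rm hi}-e^{J(g_{\rm hi})}|$ given by (11) extends from the grid to the whole torus.

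In both cases, $u=u_{\rm lo}u_{\rm hi}$ is the required word. ∎

We can now prove the main result.

**Proposition 3.9.** *Let $d,r\ge2$ be integers and $2\le p\le\infty$. Let $L(\epsilon)$ be the least integer such that every $f\in\mathcal K$ is within $\epsilon$ in $L^p([0,1]^d)$ of the output of a fixed-gate circuit of depth at most $L(\epsilon)$. Then, as $\epsilon\to0$,*
$$L(\epsilon)=\Theta\big(\epsilon^{-1/r}\log^\mu(1/\epsilon)\big).$$

*Proof. Upper bound.* Take $g$ from Lemma 3.7 and $u$ from Proposition 3.8. Up to a global phase, $V=Hu$ is a fixed-gate circuit of depth $\mathcal O(2^nn^{d-1})$. Its output is $\langle0|u^\dagger Xu|0\rangle$. On the other hand,
$$\langle0|e^{-J(g)}Xe^{J(g)}|0\rangle=-\sin2g=f(x).$$
So the pointwise error is at most $2|u-e^{J(g)}|$. Since $|dx_j/dt_j|\le1/2$, the $L^p$ bound passes from the torus to the cube. Choosing the least $n$ for which this bound is at most $\epsilon$ gives the claimed depth.

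*Lower bound.* We first note that
$$e_k(\mathbf W^r_p,L^p)\ge ck^{-r}\log^{r\mu}k.\tag{13}$$
For $p<\infty$, this is part 1 of Proposition 2.2.

For $p=\infty$ we use a standard truncation argument. The operator $\mathcal D=\prod_j(1+\partial_j)^r$ is an isomorphism from $W^{r,q}_{\rm mix}(\mathbb T^d)$ onto $L^q$ for $1\le q\le\infty$. For $h\in\mathbf W^r_2$, split $\mathcal Dh$ according to whether its absolute value exceeds $s$. This gives
$$\mathbf W^r_2\subset Cs\,\mathbf W^r_\infty+Cs^{-1/3}\,\mathbf W^r_{3/2},$$
and therefore
$$e_{2k}(\mathbf W^r_2,L^\infty)\le Cs\,e_k(\mathbf W^r_\infty,L^\infty)+Cs^{-1/3}e_k(\mathbf W^r_{3/2},L^\infty).$$
By parts 2 and 3 of Proposition 2.2, the last term is at most half of the left side when $s$ is a large constant. This proves (13).

Next, rescale the torus to period one. Choose a smooth partition of unity $\chi_1,\dots,\chi_{2^d}$, with each $\chi_i$ supported in the interior of a translate of the unit cube. For $h\in\mathbf W^r_p$, a translate of $c\chi_ih$ lies in $\mathcal K$. Thus an $\epsilon$-net of $\mathcal K$ with $\mathcal N$ elements yields a $C\epsilon$-net of $\mathbf W^r_p$ with at most $\mathcal N^{2^d}$ elements. By (13), every $\epsilon$-net of $\mathcal K$ in $L^p$ satisfies
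$$\log\mathcal N\ge c\,\epsilon^{-1/r}\log^\mu(1/\epsilon).\tag{14}$$
There are at most $(d+3)^L$ fixed-gate circuits of depth at most $L$. This completes the proof. ∎

The upper bound used the boundary condition only to control $\|f\|_\infty$. It therefore holds for every $f\in W^{r,p}_{\rm mix}([0,1]^d)$ with $\|f\|_\infty<1$, with a constant that also depends on $\|f\|_{r,p}$ and $1-\|f\|_\infty$.

**Corollary 3.10.** *Consider unitary circuits on any number of qubits, initialized to zero, whose gates are $W(x_j)$, singly controlled $W(x_j)$, and arbitrary two-qubit unitaries independent of $x$. Let the output be the expectation of $Z$ on the first qubit. If circuits with at most $L$ gates approximate every $f\in\mathcal K$ within $\epsilon$ in $L^p$, then*
$$L=\Omega\big(\epsilon^{-1/r}\log^{\mu-1}(1/\epsilon)\big).$$

*Proof.* We may assume that $L\le1/\epsilon$ and that there are at most $2L+1$ qubits. Round each two-qubit unitary to an $(\epsilon/L)$-net of $U(4)$. This changes the output by at most $2\epsilon$. There are at most $(L/\epsilon)^{CL}$ rounded circuits, and their outputs form a $3\epsilon$-net of $\mathcal K$. Now apply (14). ∎

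## 4. Conclusion

In every dimension $d\ge2$, single-qubit circuits over $H$, $T$ and the QSP signal gates describe Korobov functions as economically, up to a constant factor, as any binary encoding. Unlimited width and real parameters can reduce the gate count by at most a factor $\mathcal O(\log(1/\epsilon))$.

These statements are asymptotic for fixed $d$, $r$ and $p$, and the constants in our proof are large. We have not estimated the classical cost of finding the circuits or the number of measurements needed to read their output. Several questions remain.

1. **One Variable:** The estimate (8) requires $d\ge2$. In one dimension, moving between blocks of frequencies costs at least as much as implementing them. We do not know whether depth $\mathcal O(\epsilon^{-1/r})$ is attainable there.
2. **Real Angles:** Corollary 3.10 leaves room for one logarithm. Can a single qubit gain it when arbitrary constant rotations are placed between the gates $W(x_j)$?
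3. **Dependence on the Dimension:** Can the ratio between the optimal depth and the metric entropy be bounded by a polynomial in $d$?
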